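\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\title{Single-Index Bandits with Arbitrary Action Sets:\\From Incidence Geometry to Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
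\maketitle

\begin{abstract}
Single-index bandits with an unknown nonmonotone Lipschitz link admit $\widetilde O(T^{2/3})$ regret when candidates are sampled from a known density and the link has a nonzero Stein signal. We determine the minimax exponent without either assumption. For arbitrary action sets in a fixed dimension $d$, the minimax regret is $T^{(d+3)/(d+5)+o(1)}$. For links of any H\"older smoothness $\beta>0$ it is $T^{(d+1+2\beta)/(d+1+4\beta)+o(1)}$, so the effective dimension of the model is $(d+1)/2$. The upper bound is attained by an optimistic policy, SlabUCB, against adaptive menus and under finite-variance noise. It rests on an ordered point--hyperplane incidence theorem, which we prove in every dimension. The lower bound holds for a fixed action set built from a totally real number field. We also determine the dependence on the menu size $K$: for Lipschitz links the minimax regret is $T^{o(1)}\min\{K^{1/3}T^{2/3},T^{(d+3)/(d+5)}\}$. For low-rank matrix and tensor parameters of structural dimension $D$, it is $\widetilde\Theta(K^{1/3}T^{2/3}+\sqrt{KDT})$ when $K\le2^{D-1}$ and $T\ge KD^3$.
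\end{abstract}

\section{Introduction}

In a single-index bandit, an action $x\in\R^d$ has mean reward $f(\inner x{\theta_*})$, and the learner knows neither $\theta_*$ nor the link $f$. The model is attractive because its nonparametric part is one-dimensional. For nonmonotone Lipschitz links, \citet{kang} obtained $\widetilde O(T^{3/4})$ regret, \citet{dey} improved this to the one-dimensional rate $\widetilde O(T^{2/3})$, and \citet{liu} extended that rate to low-rank matrices and tensors. All three estimate $\theta_*$ by Stein's identity. They therefore need independent candidates from a known regular density, and a link whose average derivative is nonzero.

Linear and generalized linear bandits need no model for their action sets, and \citet{kang} leave the single-index problem with adversarially chosen arms open. Ignoring the index gives a $d$-dimensional Lipschitz bandit, whose regret exponent is $(d+1)/(d+2)$. Knowing the index gives $2/3$. How much does the single-index structure save by itself?

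We answer this question for every dimension $d$, smoothness $\beta$, and menu size $K$. Up to a factor $T^{o(1)}$ that is uniform in $K$, the minimax regret is
\begin{equation}
 \mathcal R(T,K)=\min\Bigl\{K^{\frac{\beta}{2\beta+1}}\,T^{\frac{\beta+1}{2\beta+1}},\ \ T^{\frac{d+1+2\beta}{d+1+4\beta}}\Bigr\}.
 \label{eq:rate}
\end{equation}
The second term is the rate of an unstructured $\beta$-smooth bandit in dimension $(d+1)/2$. For Lipschitz links its exponent is $2/3$ on the line, $5/7$ in the plane, and $3/4$ in three dimensions. Regret grows as $K^{1/3}$ until $K=T^{(d-1)/(d+5)}$ and then saturates.

The number $(d+1)/2$ is geometric. Suppose that points of the unit ball arrive in sequence, and that a hyperplane through each new point stays at distance $h$ from all earlier points. We prove that the sequence has length at most $h^{-(d+1)/2-o(1)}$. SlabUCB converts a strengthening of this bound into regret by testing local hypotheses, each about the rewards in one slab, against a common online forecast. For the lower bounds, a number-field construction supplies almost as many arms as the geometric bound allows, each of which a link can reward alone. A second construction makes the observations independent of the true direction, and gives the dependence on $K$.

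\subsection{Related Work}

\noindent\textbf{Single-index bandits.} The policies of \citet{kang}, \citet{dey}, and \citet{liu} run in time polynomial in the dimension, and the last two papers prove $\Omega(T^{2/3})$ lower bounds within their stochastic models. Our model contains every bounded design and permits a zero signal, but our policies are not polynomial in the dimension. \citet{ma} consider a different model with arm-specific monotone links. For linear rewards, \citet{jin} shows that adaptive menus of bounded size are harder than oblivious ones.

\head{Ridge and smooth bandits.} \citet{lattimore} obtains square-root regret for convex ridge losses, and \citet{rajaraman} study known links on the ball. Packings of spherical caps show that even a known ReLU link can need exponentially many samples \citep{dong}. At width $h$ such packings isolate about $h^{-(d-1)/2}$ arms, a factor $h$ fewer than the number found here. Without an index, the rate for $\beta$-smooth rewards on a cube is $T^{(d+\beta)/(d+2\beta)}$ up to logarithms \citep{kleinberg,smooth}.

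\head{General function approximation.} Our count of overestimated rounds follows the eluder argument of \citet{russo}. Their confidence radius contains the metric entropy of the whole class, which here would raise the effective dimension by one. We avoid this loss by combining specialists \citep{freund}, online-to-confidence-set conversion \citep{abbasi}, and the influence function of \citet{catoni}. Our upper bound for small $K$ is a routine use of exponential weights over a cover \citep{auer,beygelzimer}; the contribution in that regime is the matching lower bound.

\head{Incidence lower bounds.} \citet{cpz} proved that a planar family of points, each on a line at distance $h$ from all the other points, has size at most $h^{-3/2-o(1)}$. We follow their strategy of phase-space rectangles, a coarse incidence count, a high--low frequency estimate, and passage to a Lipschitz function of the scales. Our application needs hyperplanes in $\R^d$ that avoid only earlier points, and only in an off-center band. We therefore give a complete proof, in which the final step is a maximum principle. \citet{pohoata}, building on \citet{hunter}, showed that the planar exponent is sharp by using algebraic integers of trace zero. Our hard action sets are that construction with a paraboloid in place of the parabola.

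\section{Preliminaries}

\subsection{Problem Setting}

Let $\B^d$ be the Euclidean unit ball, and let $\theta_*$ belong to a known class $\mathcal C\subseteq\B^d$. In round $t\in[T]$, where $T\ge2$, an adversary presents a finite nonempty menu $\mathcal X_t\subset\B^d$ with at most $K$ elements. Here $2\le K\le\infty$, and $K=\infty$ means that the size is unrestricted. The menu may depend on $(f,\theta_*)$ and on all earlier rounds. The learner chooses $X_t\in\mathcal X_t$ and observes
\[
 y_t=\mu(X_t)+\eta_t,\qquad \mu(x)=f(\inner x{\theta_*}).
\]
Given the past, the menu, and the action, $\eta_t$ has mean zero and variance at most one. The regret is
\[
 R_T=\sum_{t=1}^T\Bigl[\max_{x\in\mathcal X_t}\mu(x)-\mu(X_t)\Bigr].
\]

\begin{assumption}[Link]\label{ass:link}
For a known $\beta>0$ and $\ell=\lceil\beta\rceil-1$, the link $f:\R\to\R$ satisfies $|f^{(j)}|\le1$ for $0\le j\le\ell$ and $|f^{(\ell)}(u)-f^{(\ell)}(v)|\le|u-v|^{\beta-\ell}$.
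\end{assumption}
The case $\beta=1$ is that of bounded Lipschitz links. We write $\mathfrak R_T(\mathcal C,K)$ for the infimum over randomized policies of the supremum of $\E R_T$ over parameters, links, adversaries, and noise laws. Throughout,
\[
 \kappa=\frac{d+1}2 .
\]

\subsection{Low-Rank Structure}

We use the rank constraints of \citet{liu}, with Frobenius rather than entrywise norm bounds. Parameters are $d_1\times d_2\times d_3$ arrays of norm at most one. After a known orthogonal transform along the third mode, slice $k$ has rank at most $r_k\le\min(d_1,d_2)$. Matrices are the case $d_3=1$. We denote this class by $\mathcal C_{\rm LR}$ and call $D=\max(d_1,d_2)\sum_kr_k$ its structural dimension. The full ball $\B^d$ is the class of $d\times1$ matrices of rank at most one, with $D=d$.

\section{Methods}

\subsection{Ordered Incidences}

A pair $(x_j,\theta_j)$ describes a point and a hyperplane through it. The following theorem limits how long the hyperplanes can avoid earlier points.

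\begin{theorem}[Ordered incidence bound]\label{thm:inc}
Fix $d\ge1$, an interval $J\subseteq[-1,1]$ of positive length, and $Q,\gamma>0$. Let $0<h\le1/2$, let $x_i\in[-1,1]^d$ and $\theta_i\in[-1,1]^{d-1}\times\{1\}$ for $i\in[n]$, and put $H_{ij}=\inner{x_i-x_j}{\theta_j}$. Suppose that
\begin{itemize}
\item[\rm(H1)] $H_{ij}\notin hJ$ whenever $i<j$;
\item[\rm(H2)] every $I\subseteq[n]$ with $|H_{ij}|\le h$ for all $i,j\in I$ has at most $Q\log(1/h)$ elements.
\end{itemize}
Then $n\le Ch^{-\kappa-\gamma}$, where $C$ depends only on $d,J,Q,\gamma$.
\end{theorem}

For $J=[-1,1]$, condition (H1) forces the sets in (H2) to have at most one element, which gives the statement in the introduction. Allowing other intervals lets us treat $\beta>1$.

\head{Proof idea.} We group the pairs into cells that fix the position to precision $u$, the slope to precision $v$, and the height to precision $uv$. Triples $i\le k\le j$, in which $i$ has nearly the point of $k$ and $j$ has nearly its hyperplane, produce many coarse incidences in the right order. By (H1) these incidences are absent at scale $h$, and a Fourier estimate shows that this requires heavily populated smaller cells. The two counts yield an inequality between cell sizes at different scales. A maximum principle for that inequality gives the result; see Appendix~\ref{app:inc}.

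\subsection{SlabUCB with Local Polynomial Specialists}

Set
\[
 h=T^{-1/(\kappa+2\beta)},\qquad \eps=2^{\beta+2}h^\beta,
\]
and assume that $T$ is large enough for $h\le1/2$ and $\eps\le1$. For smaller $T$, play arbitrarily. Let $\mathcal N$ be a smallest Euclidean $\min(h,h^\beta)$-net of the set of vectors in $[-1,1]^d$ that have a coordinate equal to $1$, chosen inside that set. A \emph{specialist} is a triple $e=(\theta,b,q)$. Here $\theta\in\mathcal N$, $b\in h\Z\cap[-d,d]$, and $q$ is a polynomial of degree at most $\ell$ with coefficients in $h^\beta\Z\cap[-1,1]$ and $|q|\le2$ on $[-2,2]$. Put
\[
 \xi_e(x)=\frac{\inner x\theta-b}h,\qquad g_e(x)=q(\xi_e(x)).
\]
The \emph{slab} of $e$ is $\{|\xi_e|\le2\}$ and its \emph{core} is $\{|\xi_e|\le1\}$. The specialist claims that $|\mu-g_e|\le\eps$ on its slab. Let $\mathcal E$ be the set of all specialists.

Once $X_t$ is chosen, each specialist proposes a correction $\Delta_{t,e}(z)$ to a forecast $z$. The correction is zero if $X_t$ is outside the slab of $e$. Otherwise $z+\Delta_{t,e}(z)$ is the point of $[g_e(X_t)-\eps,g_e(X_t)+\eps]$ nearest to $z$. The forecast $\widehat y_t$ is chosen so that the weighted corrections cancel. Such a forecast exists in $[-2,2]$, since every correction is continuous, nonnegative at $-2$, and nonpositive at $2$. A specialist stops influencing the choice of actions when its squared corrections exceed
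\[
 \Gamma=120\log(|\mathcal E|T).
\]
The weight update uses $\nu=1/30$ and $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$.

\begin{algorithm}[ht]
\caption{Optimism over slabs (SlabUCB)}\label{alg:slab}
\begin{algorithmic}[1]
\State $W_e\gets1$ for all $e\in\mathcal E$
\For{$t=1,\dots,T$}
 \State Observe $\mathcal X_t$; call $e$ \emph{alive} if $\sum_{s<t}\Delta_{s,e}^2\le\Gamma$
 \State Choose $(X_t,e_t)$ to maximize $g_e(x)$ over alive $e$ and $x\in\mathcal X_t$ in the core of $e$
 \State If there is no such pair, choose any $X_t\in\mathcal X_t$ and leave $e_t$ undefined
 \State Find $\widehat y_t\in[-2,2]$ with $\sum_{e\in\mathcal E}W_e\Delta_{t,e}(\widehat y_t)=0$; set $\Delta_{t,e}\gets\Delta_{t,e}(\widehat y_t)$
 \State Play $X_t$ and observe $y_t$
 \State $W_e\gets W_e\exp\{\psi(\nu\Delta_{t,e}(y_t-\widehat y_t))-10\nu^2\Delta_{t,e}^2\}$ for all $e\in\mathcal E$
\EndFor
\end{algorithmic}
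\end{algorithm}

In the last line, and from now on, $\Delta_{t,e}$ is the number defined in line 6. For fixed $d$ and $\beta$, the number of specialists is polynomial in $T$. For Lipschitz links it is $O_d(T^2)$.

\subsection{Regret Analysis}

\begin{theorem}[Regret for arbitrary menus]\label{thm:upper}
For every $d\ge1$ and $\beta,\gamma>0$ there is a constant $C$ such that, for every instance and every adversary, Algorithm~\ref{alg:slab} satisfies
\[
 \E R_T\le C\,T^{\frac{d+1+2\beta}{d+1+4\beta}+\gamma}.
\]
\end{theorem}

\head{Proof idea.} With high probability, every specialist whose claim is true stays alive. Hence $g_{e_t}(X_t)$ is optimistic and $\widehat y_t$ is accurate on average, and it remains to bound their difference. When the difference is large, $e_t$ disagrees with the forecast at $X_t$ although it agreed at nearly all earlier actions in its slab. We color such rounds by the residue of $\widehat y_t$ modulo a suitable period. Within one color, agreement is impossible on a whole band of the slab, so this band contains no earlier action. Theorem~\ref{thm:inc} then bounds the size of each color class. The details are in Appendix~\ref{app:regret}.

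For small menus we use exponential weights over a cover of the model instead.

\begin{proposition}[Regret for bounded menus]\label{prop:exp}
For $2\le K\le T$ and a constant $C$ depending only on $\beta$,
\[
 \mathfrak R_T(\mathcal C_{\rm LR},K)\le C\Bigl(K^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}+\sqrt{KDT\log T}\Bigr).
\]
\end{proposition}

\subsection{Lower Bounds}

\begin{theorem}[Lower bound for every menu size]\label{thm:lower}
For every $d\ge1$ and $\beta,\gamma>0$ there is $c>0$ such that
\[
 \mathfrak R_T(\B^d,K)\ge c\,T^{-\gamma}\,\mathcal R(T,K)\qquad\text{for all }T\ge2,\ 2\le K\le\infty.
\]
For $K=\infty$ the bound holds even if the noise is standard Gaussian and the same known menu is offered in every round.
\end{theorem}

\head{Proof idea.} We construct about $h^{-(d-1)/2}$ directions. Each has almost $1/h$ arms whose indices in that direction are at distance $h$ from the indices of all other arms. Hiding a bump on one arm gives the bound for $K=\infty$. For finite $K$, the adversary offers one arm for each of $K-1$ directions. It perturbs each arm so that its mean under every other direction equals its current posterior mean under its own direction. The observations then say nothing about the direction, and the learner has to estimate a separate link for each one. See Appendix~\ref{app:lower}.

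\begin{corollary}[Minimax regret]\label{cor:main}
For every fixed $d\ge1$ and $\beta>0$, uniformly over $2\le K\le\infty$,
\[
 \mathfrak R_T(\B^d,K)=T^{o(1)}\min\Bigl\{K^{\frac{\beta}{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}},\ T^{\frac{d+1+2\beta}{d+1+4\beta}}\Bigr\}.
\]
\end{corollary}

This follows from the three preceding results. For $K\le T$ the first term in the minimum is at least $\sqrt{KT}$, and for $K>T$ the second term is the smaller one. In particular, when $K=\infty$, adaptive menus and heavy tails do not change the exponent of a fixed menu with Gaussian noise.

\subsection{Low-Rank Matrices and Tensors}

For menus of at most exponential size, the dependence on the dimension can be determined as well.

\begin{theorem}[Low-rank minimax regret]\label{thm:lowrank}
If $2\le K\le2^{D-1}$ and $T\ge KD^{2\beta+1}$, then
\[
 \mathfrak R_T(\mathcal C_{\rm LR},K)=\widetilde\Theta\Bigl(K^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}+\sqrt{KDT}\Bigr),
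\]
where the hidden constants and powers of $\log T$ depend only on $\beta$. For fixed $D\ge1$, we also have $\mathfrak R_T(\mathcal C_{\rm LR},\infty)\ge T^{(D+1+2\beta)/(D+1+4\beta)-o(1)}$.
\end{theorem}

Thus the $T^{2/3}$ rate of \citet{liu} cannot extend to unrestricted action sets once $D\ge2$, even at rank one.

\section{Conclusion}

With arbitrary action sets and an unknown smooth link, a single index reduces the effective dimension of a bandit from $d$ to $(d+1)/2$. The one-dimensional rate requires further structure, such as small menus or a regular design with a nonzero signal. Equation~\eqref{eq:rate} describes the whole transition as the menus grow.

\paragraph{Limitations and future work.} The $T^{o(1)}$ factor in Theorem~\ref{thm:upper} comes from a compactness argument and is not explicit. Our policies know $\beta$ and enumerate nets of exponential size in the dimension. The lower bound for finite $K$ uses adaptive menus, and we do not determine the dependence on $K$ for oblivious ones. For rank-constrained parameters with unrestricted menus, we do not know whether the exponent in Theorem~\ref{thm:lowrank} is sharp.

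\appendix
\section*{Roadmap}
Appendix~\ref{app:inc} proves the ordered incidence bound. Appendix~\ref{app:regret} proves the two regret upper bounds. Appendix~\ref{app:lower} proves the lower bounds and completes the low-rank theorem.

\section{Ordered Incidence Proofs}\label{app:inc}

Let $m=d-1$, and write $x_i=(p_i,z_i)$ and $\theta_i=(-a_i,1)$ with $p_i,a_i\in[-1,1]^m$. Then
\begin{equation}
 H_{ij}=z_i-z_j-\inner{a_j}{p_i-p_j},\qquad
 H_{ij}=H_{ik}+H_{kj}+\inner{a_k-a_j}{p_i-p_k}.
 \label{eq:H}
\end{equation}
Outside Appendix~\ref{app:max}, implied constants in this appendix depend only on $d,J,Q$.

\subsection{Cells}

For $u,v\in(0,1]$, put $\bar p_i=u\lfloor p_i/u\rfloor$ and $\bar a_i=v\lfloor a_i/v\rfloor$ coordinatewise. A \emph{$(u,v)$-cell} consists of all indices with a given value of
\[
 \Bigl(\bar p_i,\ \bar a_i,\ \Bigl\lfloor\frac{z_i-\inner{\bar a_i}{p_i}}{uv}\Bigr\rfloor\Bigr).
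\]
Let $M(u,v)$ be the number of nonempty cells and $N(u,v)$ the size of the largest one.

\begin{lemma}[Cell geometry]\label{lem:cells}\leavevmode
\begin{itemize}
\item[\rm(a)] If $i,j$ share a $(u,v)$-cell, then $\norm{p_i-p_j}_\infty\le u$, $\norm{a_i-a_j}_\infty\le v$, and $|H_{ij}|\le duv$.
\item[\rm(b)] For fixed $j$ and $R\ge1$, the indices $i$ with $\norm{p_i-p_j}_\infty\le u$, $\norm{a_i-a_j}_\infty\le v$, and $|H_{ij}|\le dRuv$ meet $O(R)$ of the $(u,v)$-cells.
\item[\rm(c)] If $u'\le u$ and $v'\le v$, each $(u',v')$-cell meets $O(1)$ of the $(u,v)$-cells, and
\[
 M(u,v)\lesssim M(u',v'),\qquad N(u',v')\lesssim N(u,v)\lesssim\Bigl(\frac{uv}{u'v'}\Bigr)^dN(u',v').
\]
\item[\rm(d)] If $uv\le h$, then $N(u,v)\lesssim\log(1/h)$. Moreover, $n\lesssim h^{-d}\log(1/h)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} For every $\bar a$,
\begin{equation}
 (z_i-\inner{\bar a}{p_i})-(z_j-\inner{\bar a}{p_j})=H_{ij}+\inner{a_j-\bar a}{p_i-p_j}.
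 \label{eq:shear}
\end{equation}
This gives (a). In (b), there are $O(1)$ possible values of $(\bar p_i,\bar a_i)$. For each of them, \eqref{eq:shear} confines $z_i-\inner{\bar a_i}{p_i}$ to an interval of length $O(Ruv)$.

Parts (a) and (b) imply all of (c) except the last inequality. Within a $(u,v)$-cell, the first two entries of the $(u',v')$-label take $O((uv/u'v')^m)$ values. For each of these, \eqref{eq:shear} shows that the third entry takes $O(uv/u'v')$ values. This proves the last inequality.

If $uv\le h$, then (a) and (H2) give $N(u/d,v)\le Q\log(1/h)$, and (c) gives $N(u,v)\lesssim N(u/d,v)$. Finally, $n\lesssim N(1,1)\lesssim h^{-d}N(h,1)$. \done

\subsection{Two Estimates for Coarse Incidences}

Fix $u,v,\delta\in(0,1]$ with $\delta uv\ge h$. Let $\mathcal I$ be the number of pairs $i\le j$ that share a $(u,v)$-cell and satisfy $|H_{ij}|\le3d\,\delta uv$.

\begin{lemma}[Lower estimate]\label{lem:low}
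$\displaystyle \mathcal I\gtrsim\frac{\delta\,n^3}{M(\delta u,v)\,M(u,\delta v)\,N(\delta u,\delta v)}.$
\end{lemma}

\noindent\textbf{Proof.} Let $\mathcal P_1$ be the common refinement of the $(u,v)$-cells and the $(\delta u,v)$-cells. Let $\mathcal P_2$ be that of the $(u,v)$-cells and the $(u,\delta v)$-cells. By Lemma~\ref{lem:cells}(c), they have $M_1\lesssim M(\delta u,v)$ and $M_2\lesssim M(u,\delta v)$ classes.

At most $n/4$ indices are among the first $\lfloor n/(4M_1)\rfloor$ members of their $\mathcal P_1$-class. At most $n/4$ are among the last $\lfloor n/(4M_2)\rfloor$ members of their $\mathcal P_2$-class. Taking $k$ among the remaining indices, we obtain at least $n^3/(32M_1M_2)$ triples $i\le k\le j$ in which $i,k$ share a $\mathcal P_1$-class and $k,j$ share a $\mathcal P_2$-class. For each such triple, \eqref{eq:H} and Lemma~\ref{lem:cells}(a) give $|H_{ij}|\le2d\delta uv+m\delta^2uv$. Hence $(i,j)$ is counted by $\mathcal I$.

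Two middle indices $k,k'$ for the same pair $(i,j)$ share both a $(\delta u,v)$-cell and a $(u,\delta v)$-cell. Thus $\norm{p_k-p_{k'}}_\infty\le\delta u$, $\norm{a_k-a_{k'}}_\infty\le\delta v$, and $|H_{kk'}|\le d\delta uv$. By Lemma~\ref{lem:cells}(b) at scale $(\delta u,\delta v)$ with $R=1/\delta$, each pair arises from $O(\delta^{-1}N(\delta u,\delta v))$ triples. \done

\begin{lemma}[Upper estimate]\label{lem:high}
Put $B(\Lambda)=\Lambda^\kappa\sqrt{N(u/\Lambda,v)\,N(u,v/\Lambda)}$. Then
\[
 \mathcal I\lesssim\delta\,n\log^2(1/h)\max_{1\le\Lambda\le uv/h}\min(1,\delta\Lambda)\,B(\Lambda).
\]
\end{lemma}

\noindent\textbf{Proof.} Fix a $(u,v)$-cell $S$ with label $(\bar p,\bar a,k)$. Replace $(p_i,a_i,z_i)$ by
\[
 \Bigl(\frac{p_i-\bar p}u,\ \frac{a_i-\bar a}v,\ \frac{z_i-\inner{\bar a}{p_i}}{uv}-k\Bigr)\in[0,1)^{2m+1}.
\]
This divides $H_{ij}$ by $uv$. We keep the same letters for the rescaled quantities. With $b_j=z_j-\inner{a_j}{p_j}$, we have $H_{ij}=z_i-b_j-\inner{a_j}{p_i}$. For $\Lambda\in\{1,2,4,\dots\}$, let $\Omega_\Lambda=\{\lambda\in\R:\Lambda\le1+|\lambda|<2\Lambda\}$.

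\emph{A bilinear bound.} We first show that, for all $I_1,I_2\subseteq S$,
\begin{equation}
 \int_{\Omega_\Lambda}\Bigl|\sum_{i\in I_1}\sum_{j\in I_2}e^{\ii\lambda H_{ij}}\Bigr|\,d\lambda\lesssim\sqrt{|I_1||I_2|}\;B(\Lambda).
 \label{eq:bilinear}
\end{equation}
Write $\Lambda p_i=P_i+\tilde p_i$ and $\Lambda a_j=A_j+\tilde a_j$, where $P_i,A_j\in\{0,\dots,\Lambda-1\}^m$ and $\tilde p_i,\tilde a_j\in[0,1)^m$. Then
\[
 \lambda\inner{a_j}{p_i}=\frac\lambda{\Lambda^2}\inner{A_j}{P_i}+\frac\lambda\Lambda\inner{U_i}{V_j},\qquad
 U_i=(\tilde p_i,p_i),\quad V_j=(A_j/\Lambda,\tilde a_j).
\]
Expand $e^{-\ii(\lambda/\Lambda)\inner{U_i}{V_j}}=\sum_\omega(-\ii\lambda/\Lambda)^{|\omega|}U_i^\omega V_j^\omega/\omega!$ over multi-indices $\omega$. We have $U_i,V_j\in[0,1]^{2m}$ and $|\lambda/\Lambda|\le2$, and $\sum_\omega2^{|\omega|}/\omega!=e^{4m}$. It therefore suffices to bound
\[
 \int_{\Omega_\Lambda}\Bigl|\sum_{P,A}e^{-\ii\lambda\inner AP/\Lambda^2}F_P(\lambda)\,G_A(\lambda)\Bigr|\,d\lambda,
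\]
where
\[
 F_P(\lambda)=\sum_{i\in I_1:\,P_i=P}c_ie^{\ii\lambda z_i},\qquad G_A(\lambda)=\sum_{j\in I_2:\,A_j=A}c_j'e^{-\ii\lambda b_j},
\]
and $c_i,c_j'\in[0,1]$ do not depend on $\lambda$.

The large sieve inequality \citep{mv} states that, if the reals $\alpha_r$ are $\sigma$-separated modulo one, then the matrix $(e^{2\pi\ii P\alpha_r})_{r,\,0\le P<\Lambda}$ has squared operator norm at most $\Lambda+\sigma^{-1}$. For $\Lambda\ge2$ and $\lambda\in\Omega_\Lambda$, the numbers $-\lambda A/(2\pi\Lambda^2)$ with $0\le A<\Lambda$ lie in an interval of length $1/\pi$ and are $(4\pi\Lambda)^{-1}$-separated. Taking an $m$-fold tensor product shows that $(e^{-\ii\lambda\inner AP/\Lambda^2})_{A,P}$ has norm $O(\Lambda^{m/2})$. The same bound is trivial for $\Lambda=1$. By Cauchy--Schwarz, the integral is at most a constant times
\[
 \Lambda^{m/2}\Bigl(\sum_P\int_{|\lambda|\le2\Lambda}|F_P|^2\Bigr)^{1/2}\Bigl(\sum_A\int_{|\lambda|\le2\Lambda}|G_A|^2\Bigr)^{1/2}.
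\]
Majorize the indicator of $[-2\Lambda,2\Lambda]$ by $2\sin^2(\lambda/2\Lambda)/(\lambda/2\Lambda)^2$, whose Fourier transform is $O(\Lambda)$ and is supported in $[-1/\Lambda,1/\Lambda]$. The first sum is then at most $O(\Lambda)$ times the number of pairs $i,i'\in I_1$ with $P_i=P_{i'}$ and $|z_i-z_{i'}|\le1/\Lambda$. Such pairs have $|H_{ii'}|\le d/\Lambda$. By Lemma~\ref{lem:cells}(b), applied in the original coordinates, their number is $O(|I_1|N(u/\Lambda,v))$.

Similarly, pairs $j,j'\in I_2$ with $A_j=A_{j'}$ and $|b_j-b_{j'}|\le1/\Lambda$ satisfy
\[
 |H_{jj'}|=|b_j-b_{j'}+\inner{a_j-a_{j'}}{p_j}|\le d/\Lambda.
\]
The second sum is therefore $O(\Lambda|I_2|N(u,v/\Lambda))$. Since $m/2+1=\kappa$, this proves \eqref{eq:bilinear}.

\emph{Imposing the order.} Repeated bisection of $S$ splits $\{(i,j)\in S^2:i\le j\}$ into $O(\log(2n))$ families of rectangles $I_1\times I_2$, with the diagonal forming one family. Within a family, the sets $I_1$ are disjoint, and so are the sets $I_2$. Hence $\sum\sqrt{|I_1||I_2|}\le|S|$ in each family. For $\Phi(\lambda)=\sum_{i\le j}e^{\ii\lambda H_{ij}}$, with the sum taken within $S$, we obtain
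\begin{equation}
 \int_{\Omega_\Lambda}|\Phi(\lambda)|\,d\lambda\lesssim|S|\log(1/h)\,B(\Lambda).
 \label{eq:tri}
\end{equation}

\emph{Comparing two scales.} Let $\varphi_0,\varphi_1$ be smooth, compactly supported probability densities, with $\varphi_0$ supported in $J$ and $\varphi_1>0$ on $[-3d,3d]$. Put $h'=h/(uv)\le\delta$ and
\[
 \Sigma_0=\frac1{h'}\sum_{i\le j}\varphi_0(H_{ij}/h'),\qquad \Sigma_1=\frac1\delta\sum_{i\le j}\varphi_1(H_{ij}/\delta).
\]
By (H1), only the diagonal contributes to $\Sigma_0$. Thus $\Sigma_0\lesssim|S|/h'\le|S|B(1/h')$. By Fourier inversion,
\begin{align*}
 |\Sigma_1-\Sigma_0|&\lesssim\int|\widehat\varphi_1(\delta\lambda)-\widehat\varphi_0(h'\lambda)|\,|\Phi(\lambda)|\,d\lambda\\
 &\lesssim\int\min(1,\delta|\lambda|)\,(1+h'|\lambda|)^{-\kappa-1}|\Phi(\lambda)|\,d\lambda,
\end{align*}
because both transforms equal one at zero, are Lipschitz, and decay rapidly. Apply \eqref{eq:tri} on each $\Omega_\Lambda$. There are $O(\log(1/h))$ dyadic values $\Lambda\le1/h'$. For larger $\Lambda$, Lemma~\ref{lem:cells}(c) gives $B(\Lambda)\lesssim(h'\Lambda)^\kappa B(1/h')$, so these terms sum to $O(|S|\log(1/h)B(1/h'))$. As $\min(1,\delta/h')=1$, we conclude that
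\[
 \Sigma_1\lesssim|S|\log^2(1/h)\max_{1\le\Lambda\le1/h'}\min(1,\delta\Lambda)B(\Lambda).
\]
The cell $S$ contributes $O(\delta\Sigma_1)$ pairs to $\mathcal I$. Summing over cells proves the lemma. \done

\subsection{A Maximum Principle}\label{app:max}

Notation in this subsection is local. For $x\in\R^2$, let $|x|$ be the $\ell_1$ norm and $\norm x$ the Euclidean norm. Let $\triangle=\{x\in\R_+^2:|x|\le1\}$ and $\one=e_1+e_2$, and define
\[
 A_rG(x)=\tfrac12\bigl[G(x+re_1)+G(x+re_2)\bigr].
\]
The proof below uses the principle, familiar from \citet{preiss}, that a Lipschitz function is almost affine somewhere near a point of almost extremal slope.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $G:\triangle\to\R$ be Lipschitz. Suppose that, whenever $x\in\triangle$, $g>0$, and $|x|+2g\le1$,
\begin{equation}
 G(x+ge_1)+G(x+ge_2)-G(x+g\one)\ \ge\min_{0\le r\le1-|x|}\bigl\{A_rG(x)+(g-r)_+\bigr\}.
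 \label{eq:star}
\end{equation}
Then $G(0)\ge\min_{|x|=1}G(x)$.
\end{lemma}

\noindent\textbf{Proof.} Suppose that $G(0)+\sigma<\min_{|x|=1}G(x)$ for some $\sigma\in(0,1]$. Let $L\ge1$ be a Lipschitz constant of $G$ for $|\cdot|$, and put $\tau=\sigma/4$. Implied constants depend only on $L$ and $\sigma$.

\emph{An almost extremal slope.} Call $\xi\in\R^2$ \emph{admissible at} $x\in\triangle$ if $|x|<1$, $\xi_1+\xi_2>0$, and
\begin{itemize}
\item[(i)] $G(x+y)\ge G(x)+\inner\xi y-o(|y|)$ as $y\to0$ in $\R_+^2$;
\item[(ii)] $A_rG(x)>G(x)$ for all $0<r\le1-|x|$.
\end{itemize}
The vector $\sigma\one$ is admissible at any minimizer of $G(x)-\sigma|x|$. An admissible $\xi$ has $\xi_1,\xi_2\le L$ by (i), and hence lies in $[-L,L]^2$. Put $R=L^2/\sigma\ge L$ and $\Psi(\xi)=\norm{\xi+R\one}^2$. Let $\Psi_*$ be the supremum of $\Psi$ over all vectors that are admissible at some point.

Fix a small $\zeta\in(0,\tau/2]$. Choose $\xi$, admissible at some $x$, with $\Psi(\xi)\ge\max\{\Psi_*-\zeta,\Psi(\sigma\one)\}$. Expanding $\Psi(\xi)\ge\Psi(\sigma\one)$ gives
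\[
 \xi_1+\xi_2\ge2\sigma-L^2/R=\sigma.
\]
Put $w=\xi+R\one$. By (i), there is $\rho_0\in(0,1-|x|]$ such that $G(x+y)\ge G(x)+\inner\xi y-\zeta|y|$ for $y\in\R_+^2$ with $|y|\le\rho_0$. By (ii),
\[
 c_0=\min_{\rho_0/2\le r\le1-|x|}\bigl[A_rG(x)-G(x)\bigr]>0.
\]

\emph{Rescaling and regularizing.} Let $\rho>0$ be sufficiently small in terms of all the preceding quantities. On $\mathcal T=\{v\in\R_+^2:|v|\le\rho_0/\rho\}$, define
\[
 U(v)=\frac{G(x+\rho v)-G(x)}\rho-\inner\xi v.
\]
Then $U$ is $2L$-Lipschitz, $U(0)=0$, and $U(v)\ge-\zeta|v|$. For $u\in\R^2$, put
\[
 P(u)=\tau\bigl(\sqrt{1+\norm u^2}-1\bigr),\qquad V(u)=\min_{v\in\mathcal T}\{U(v)+P(u-v)\}.
\]
Both functions are $\tau$-Lipschitz. Comparison with $v=0$ shows that every minimizer $v$ satisfies $\tau(\norm v-\norm u-1)-\zeta|v|\le\tau\norm u$. Therefore
\begin{equation}
 |v|=O(1+|u|),\qquad -O(\zeta(1+|u|))\le V(u)\le\tau|u|.
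 \label{eq:V}
\end{equation}

\emph{Minimizers carry admissible slopes.} Let $u$ lie in the strip $\mathcal S=\bigcup_{0\le\lambda\le1/\zeta}(\lambda w+[0,2]^2)$. Let $v$ be a minimizer for $u$, and put $x'=x+\rho v$ and $q=\nabla P(u-v)$. By \eqref{eq:V}, $|v|=O(1/\zeta)$. We may thus assume that $\rho|v|<\min\{\rho_0/2,\,c_0/(4L)\}$ throughout the strip. For $y\in\R_+^2$ with $|y|\le\rho_0/2$, the point $v+y/\rho$ belongs to $\mathcal T$, and minimality gives
\[
 G(x'+y)-G(x')\ge\inner\xi y+\rho\bigl[P(u-v)-P(u-v-y/\rho)\bigr].
\]
The last term is at least $-\tau|y|$, and it equals $\inner qy+o(|y|)$ as $y\to0$. For $r\le\rho_0/2$, it follows that $A_rG(x')-G(x')\ge(\sigma/2-\tau)r=\tau r$. For larger $r$, the same difference is at least $c_0-2L\rho|v|$. Hence
\begin{equation}
 A_rG(x')-G(x')\ge\min\{\tau r,\,c_0/2\}\qquad(0\le r\le1-|x'|).
 \label{eq:growth}
\end{equation}
The coordinates of $\xi+q$ sum to at least $\sigma-2\tau>0$, so $\xi+q$ is admissible at $x'$. Consequently $\Psi(\xi+q)\le\Psi(\xi)+\zeta$. If $V$ is differentiable at $u$, then $\nabla V(u)=q$, because the smooth function $U(v)+P(\cdot-v)$ touches $V$ from above at $u$. By Rademacher's theorem,
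\begin{equation}
 \norm{\nabla V}^2\le\zeta-2\inner{\nabla V}w\quad\text{almost everywhere on }\mathcal S.
 \label{eq:grad}
\end{equation}

\emph{An almost affine square.} Integrating \eqref{eq:grad} and using \eqref{eq:V},
\[
 \int_0^{1/\zeta}\!\!\int_{[0,2]^2}\norm{\nabla V(u+\lambda w)}^2\,du\,d\lambda\le4-2\int_{[0,2]^2}\bigl[V(u+w/\zeta)-V(u)\bigr]du=O(1).
\]
So for some $\lambda\in[0,1/\zeta]$, the integral of $\norm{\nabla V}$ over $\lambda w+[0,2]^2$ is $O(\sqrt\zeta)$. Averaging over $u\in\lambda w+[0,1]^2$, we find $u$ such that $V$ is differentiable at the four points $u+e$, $e\in\{0,1\}^2$, and
\[
 \sum_e\norm{\nabla V(u+e)}+|V(u+e_1)-V(u)|+|V(u+\one)-V(u+e_2)|=O(\sqrt\zeta).
\]
Let $v_e$ be a minimizer for $u+e$. Since $\norm{\nabla P(y)}=\tau\norm y/\sqrt{1+\norm y^2}$ and $\zeta$ is small, $v_e=u+e+O(\sqrt\zeta)$. For small $\rho$ we have $v_0+e\in\mathcal T$, and
\[
 U(v_0+e)=U(v_e)+O(\sqrt\zeta)=V(u+e)+O(\sqrt\zeta).
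\]
At $x'=x+\rho v_0$, the linear terms cancel in the mixed difference, and we get
\[
 G(x'+\rho e_1)+G(x'+\rho e_2)-G(x'+\rho\one)-G(x')=O(\rho\sqrt\zeta).
\]
On the other hand, \eqref{eq:star} with $g=\rho$ and \eqref{eq:growth} bound the left side below by
\[
 \min_{r\ge0}\bigl\{\min(\tau r,c_0/2)+(\rho-r)_+\bigr\}\ge\tau\rho,
\]
provided that $\tau\rho\le c_0/2$. This is a contradiction for sufficiently small $\zeta$. \done

\subsection{Proof of Theorem~\ref{thm:inc}}

Suppose that the theorem fails. Then there is a sequence of configurations with $nh^{\kappa+\gamma}\to\infty$, and $h\to0$ along it by Lemma~\ref{lem:cells}(d).

\head{Making cell sizes uniform.} Let $k=\lceil\log\log(1/h)\rceil$. For each index, record $\lfloor\log_2|S|\rfloor$ for its $(h^{x_1},h^{x_2})$-cell $S$, at every $x\in\{0,1/k,\dots,1\}^2$. There are at most $(1+\log_2n)^{(k+1)^2}=h^{-o(1)}$ possible records. Keep only the indices with the most frequent record. This preserves (H1) and (H2). If the recorded value at a grid point is $j$, the remaining configuration has $N\le2^{j+1}$ and $M\le n/2^j$ there. Writing $n$ for the new size, we have $n\ge h^{-\kappa-\gamma+o(1)}$ and
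\begin{equation}
 M(u,v)\,N(u,v)\le n\,h^{-o(1)}
 \label{eq:unif}
\end{equation}
at all grid points. Rounding to the next finer grid point and applying Lemma~\ref{lem:cells}(c) extends \eqref{eq:unif} uniformly to $u,v\in[h,1]$.

\head{Passing to the limit.} On $[0,1]^2$, put $F_h(x)=\log N(h^{x_1},h^{x_2})/\log(1/h)$. By Lemma~\ref{lem:cells}, these functions are uniformly bounded and satisfy $|F_h(x)-F_h(x')|\le d|x-x'|+o(1)$ uniformly. A subsequence therefore converges uniformly to a Lipschitz function $F$. We have $F(0)\ge\kappa+\gamma$, and $F(x)=0$ for $|x|=1$ by Lemma~\ref{lem:cells}(d).

Let $g>0$ and $|x|+2g\le1$. Take $(u,v,\delta)=(h^{x_1},h^{x_2},h^g)$. Lemmas~\ref{lem:low} and~\ref{lem:high}, together with \eqref{eq:unif}, give
\[
 \frac{N(\delta u,v)\,N(u,\delta v)}{N(\delta u,\delta v)}\le h^{-o(1)}\max_{1\le\Lambda\le uv/h}\min(1,\delta\Lambda)B(\Lambda).
\]
Writing $\Lambda=h^{-r}$ and taking limits,
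\[
 F(x+ge_1)+F(x+ge_2)-F(x+g\one)\le\max_{0\le r\le1-|x|}\bigl\{A_rF(x)+\kappa r-(g-r)_+\bigr\}.
\]
This is \eqref{eq:star} for $G(x)=-F(x)-\kappa|x|$. Lemma~\ref{lem:max} gives $G(0)\ge-\kappa$, that is, $F(0)\le\kappa$. This contradicts $F(0)\ge\kappa+\gamma$. \done

\section{Regret Proofs}\label{app:regret}

In Appendices~\ref{app:conf}--\ref{app:sum}, implied constants depend only on $d,\beta,\gamma$. We use the inequalities
\begin{equation}
 e^{\psi(z)}\le1+z+z^2/2,\qquad e^{-\psi(z)}\le1-z+z^2/2,
 \label{eq:psi}
\end{equation}
which follow from $(1+z+z^2/2)(1-z+z^2/2)\ge1$.

\subsection{Correct Specialists Stay Alive}\label{app:conf}

Call $e$ \emph{correct} if $|\mu(x)-g_e(x)|\le\eps$ for every $x\in\B^d$ in its slab.

\begin{lemma}[Approximation]\label{lem:approx}
There is a set $\mathcal E_*$ of $O(1/h)$ correct specialists whose cores cover $\B^d$.
\end{lemma}

\noindent\textbf{Proof.} Write $\theta_*=\lambda\theta'$, where $|\lambda|\le1$ and $\theta'\in[-1,1]^d$ has a coordinate equal to $1$. The link $f_0(u)=f(\lambda u)$ also satisfies Assumption~\ref{ass:link}. Choose $\theta\in\mathcal N$ within $\min(h,h^\beta)$ of $\theta'$. Then $|\mu(x)-f_0(\inner x\theta)|\le h^\beta$ on $\B^d$.

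For each $b\in h\Z\cap[-d,d]$, let $q_b$ be the degree-$\ell$ Taylor polynomial of $y\mapsto f_0(b+hy)$ at zero, with coefficients rounded toward zero to $h^\beta\Z$. For $|y|\le2$,
\[
 |q_b(y)-f_0(b+hy)|\le(2^\beta+2^{\ell+1})h^\beta\le\eps-h^\beta.
\]
Thus $|q_b|\le2$ on $[-2,2]$, and every $(\theta,b,q_b)$ is a correct specialist. Their cores cover $\B^d$. \done

\begin{lemma}[Confidence]\label{lem:conf}
With probability at least $1-2/T$, every correct specialist has $\sum_{t\le T}\Delta_{t,e}^2\le\Gamma$.
\end{lemma}

\noindent\textbf{Proof.} Let $\E_t$ denote expectation given everything that precedes the reward $y_t$. Put
\[
 Z_{t,e}=\nu(y_t-\widehat y_t)\,\Delta_{t,e},\qquad a_{t,e}=\E_tZ_{t,e}=\nu(\mu(X_t)-\widehat y_t)\,\Delta_{t,e}.
\]
Since $|\Delta_{t,e}|\le4$ and $|\mu(X_t)-\widehat y_t|\le3$, we have $|a_{t,e}|\le1/2$ and $\E_tZ_{t,e}^2\le10\nu^2\Delta_{t,e}^2$. By \eqref{eq:psi},
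\[
 \E_te^{\psi(Z_{t,e})}\le1+a_{t,e}+5\nu^2\Delta_{t,e}^2\le(1+a_{t,e})\,e^{10\nu^2\Delta_{t,e}^2}.
\]
The choice of $\widehat y_t$ gives $\sum_eW_ea_{t,e}=0$, so the total weight is a supermartingale. By Markov's inequality, with probability at least $1-1/T$, all $e$ satisfy
\[
 \sum_{t\le T}\bigl[\psi(Z_{t,e})-10\nu^2\Delta_{t,e}^2\bigr]\le\log(|\mathcal E|T).
\]
Also by \eqref{eq:psi}, $\E_t\exp\{a_{t,e}-\psi(Z_{t,e})-5\nu^2\Delta_{t,e}^2\}\le1$. Markov's inequality and a union bound show that, with probability at least $1-1/T$, all $e$ satisfy
\[
 \sum_{t\le T}\bigl[a_{t,e}-\psi(Z_{t,e})-5\nu^2\Delta_{t,e}^2\bigr]\le\log(|\mathcal E|T).
\]
If $e$ is correct and $X_t$ is in its slab, then $\mu(X_t)$ lies in the interval onto which $\widehat y_t$ is projected. Hence $a_{t,e}\ge\nu\Delta_{t,e}^2$. Outside the slab, both sides are zero. Adding the last two displays gives $(\nu-15\nu^2)\sum_t\Delta_{t,e}^2\le2\log(|\mathcal E|T)$, and $\nu-15\nu^2=1/60$. \done

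\subsection{Counting Overestimated Rounds}

Let $p=\binom{d+\ell}{\ell}+1\ge2$. The next lemma holds on every sample path.

\begin{lemma}[Large overestimates are rare]\label{lem:count}
For $\alpha\ge4p\eps$, the number of rounds in which $e_t$ is defined and $g_{e_t}(X_t)-\widehat y_t\ge\alpha$ is $O(\Gamma\alpha^{-2}h^{-\kappa-\gamma})$.
\end{lemma}

\noindent\textbf{Proof.} We consider only these rounds, and we may assume $\alpha\le4$. Write $e_t=(\theta_t,b_t,q_t)$ and $g_t=g_{e_t}$.

\emph{Removing disagreements.} Say that $s<t$ \emph{conflicts} with $t$ if $X_s$ is in the slab of $e_t$ and $|g_t(X_s)-\widehat y_s|>\alpha/(2p)$. In that case $|\Delta_{s,e_t}|>\alpha/(4p)$. Since $e_t$ is alive in round $t$, at most $16p^2\Gamma/\alpha^2$ earlier rounds conflict with $t$. Greedy coloring in time order yields $O(\Gamma/\alpha^2)$ classes without conflicts. Fix one class. Because $X_t$ is in the core of $e_t$, any two of its rounds $s<t$ satisfy
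\begin{equation}
 |\inner{X_s-X_t}{\theta_t}|\le h\quad\Longrightarrow\quad|g_t(X_s)-\widehat y_s|\le\frac\alpha{2p}.
 \label{eq:agree}
\end{equation}
It remains to show that this class has $O(h^{-\kappa-\gamma})$ rounds.

\emph{Condition (H1).} For $|y|\le1$, let $P_t(y)=q_t(\xi_{e_t}(X_t)+y)-\widehat y_t$. Then $\alpha\le\norm{P_t}_\infty\le4$. Choose $R\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $R\le\norm{P_t}_\infty<2R$. Markov's inequality for polynomials gives $\norm{P_t'}_\infty\le2\ell^2R$. Divide $[-1,1]$ into $8\ell^2+2$ equal intervals. On an interval $J$ that contains a maximizer of $|P_t|$, we have $R/2\le|P_t|\le2R$. In particular, $P_t$ stays at distance at least $R/2$ from $3R\Z$ on $J$.

Split the class according to $R$, the interval $J$, the residue of $\lfloor4\widehat y_t/R\rfloor$ modulo $12$, and a coordinate of $\theta_t$ that equals $1$. This gives $O(\log(1/h))$ subclasses. If $s<t$ lie in one subclass, then $\widehat y_s-\widehat y_t$ is at distance less than $R/4$ from $3R\Z$. If in addition $y=\inner{X_s-X_t}{\theta_t}/h$ belonged to $J$, we would have
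\[
 |g_t(X_s)-\widehat y_s|=|P_t(y)-(\widehat y_s-\widehat y_t)|>\frac R4\ge\frac\alpha{2p},
\]
contrary to \eqref{eq:agree}. After a permutation of coordinates, the pairs $(X_t,\theta_t)$ of a subclass therefore satisfy (H1).

\emph{Condition (H2).} Let $I$ be a set of rounds in the class with $|\inner{X_s-X_t}{\theta_t}|\le h$ for all $s,t\in I$. Let $V_s\in\R^p$ list the monomials of degree at most $\ell$ in $X_s$, followed by $\widehat y_s$. Then $g_t(X_s)-\widehat y_s=\inner{U_t}{V_s}$, where $\norm{V_s}=O(1)$ and $\norm{U_t}=O(h^{-\ell})$. Start a list with the $p$ coordinate vectors multiplied by $c\alpha h^\ell$, for a small constant $c$, and append the vectors $V_t$, $t\in I$, in time order. By \eqref{eq:agree} and the choice of $c$, every vector $V$ listed before $V_t$ has $|\inner{U_t}V|\le\alpha/(2p)$. In contrast, $\inner{U_t}{V_t}\ge\alpha$.

Expand $V_t$ in a basis of earlier vectors with the largest absolute determinant. Some coefficient has absolute value at least $2$, so replacing that basis vector by $V_t$ at least doubles the absolute determinant. The largest absolute determinant starts at $(c\alpha h^\ell)^p$ and remains $O(1)$. Since $\alpha\ge h^\beta$, this gives $|I|=O(\log(1/h))$.

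Theorem~\ref{thm:inc} now bounds each subclass by $O(h^{-\kappa-\gamma/2})$. Summing over subclasses completes the proof. \done

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:sum}

Work on the event of Lemma~\ref{lem:conf}; its complement contributes at most $4$ to $\E R_T$. The best arm of each menu lies in the core of an alive member of $\mathcal E_*$. Hence $e_t$ is defined and $g_{e_t}(X_t)\ge\max_{\mathcal X_t}\mu-\eps$. Therefore
\[
 R_T\le\eps T+\sum_t\bigl(g_{e_t}(X_t)-\widehat y_t\bigr)+\sum_t\bigl(\widehat y_t-\mu(X_t)\bigr).
\]
Integrating Lemma~\ref{lem:count} over $\alpha\ge4p\eps$ bounds the first sum by $O(\eps T+\Gamma h^{-\kappa-\gamma}/\eps)$. For the second sum, choose $e(t)\in\mathcal E_*$ whose core contains $X_t$. Then $|\widehat y_t-\mu(X_t)|\le|\Delta_{t,e(t)}|+2\eps$, and $\sum_t\Delta_{t,e(t)}^2\le|\mathcal E_*|\Gamma$. By Cauchy--Schwarz,
\[
 R_T=O\Bigl(h^\beta T+\Gamma h^{-\kappa-\beta-\gamma}+\sqrt{\Gamma T/h}\Bigr).
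\]
We have $\Gamma=O(\log T)$, $\kappa\ge1$, and $T=h^{-\kappa-2\beta}$. Each term is thus $O(T^{(\kappa+\beta)/(\kappa+2\beta)+\gamma})$, and $(\kappa+\beta)/(\kappa+2\beta)=(d+1+2\beta)/(d+1+4\beta)$. \done

\subsection{Proof of Proposition~\ref{prop:exp}}

\noindent\textbf{Exponential weights with finite variance.} Let $\Pi$ be a finite family of at least two rules, each mapping a menu to one of its elements. We give a policy with
\begin{equation}
 \E\sum_t\bigl[\mu(\pi(\mathcal X_t))-\mu(X_t)\bigr]\le17\sqrt{KT\log|\Pi|}\qquad\text{for every }\pi\in\Pi.
 \label{eq:exp4}
\end{equation}
Put $\lambda=\sqrt{\log|\Pi|/(KT)}$. The bound is trivial unless $\lambda^2K\le1/2$. Start with unit weights, and let $w_t$ be the normalized weights in round $t$. With probability $\lambda^2K$, play a uniform element of the menu; otherwise follow a rule drawn from $w_t$. Let $p_t$ be the resulting law of $X_t$. For each rule, put
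\[
 x_\pi=\pi(\mathcal X_t),\qquad c_\pi=\frac{\lambda^2}{p_t(x_\pi)}\le1,\qquad Z_\pi=\frac{\lambda y_t\one\{X_t=x_\pi\}}{p_t(x_\pi)},
\]
and multiply its weight by $e^{\psi(Z_\pi)+c_\pi}$. Given the past and the menu, $\E Z_\pi=\lambda\mu(x_\pi)$ and $\E Z_\pi^2\le2c_\pi$. By \eqref{eq:psi} and $e^c\le1+2c$ on $[0,1]$,
\[
 \E[\psi(Z_\pi)+c_\pi]\ge\lambda\mu(x_\pi),\qquad \E e^{\psi(Z_\pi)+c_\pi}\le1+\lambda\mu(x_\pi)+7c_\pi.
\]
Moreover, $\sum_\pi w_t(\pi)c_\pi\le2\lambda^2K$ and $\sum_\pi w_t(\pi)\mu(x_\pi)\le\E\mu(X_t)+2\lambda^2K$. Compare the expected logarithm of one final weight with that of the total weight, using Jensen's inequality in each round. This bounds the left side of \eqref{eq:exp4} by $\log|\Pi|/\lambda+16\lambda KT$, as required.

\head{Covering the model.} Each transformed slice of a parameter in $\mathcal C_{\rm LR}$ factors as $U_kV_k$, where $U_k\in\R^{d_1\times r_k}$ and $V_k\in\R^{r_k\times d_2}$ satisfy $\max_k\norm{U_k}_{\rm op}\le1$ and $\sum_k\norm{V_k}_F^2\le1$. Take $\delta/2$-nets of these two norm balls. Their products form a $\delta$-net of $\mathcal C_{\rm LR}$ with at most $(6/\delta)^{2D}$ elements. We use $\delta=T^{-1/\min(\beta,1)}$.

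On $[-1,1]$, the links in Assumption~\ref{ass:link} have a uniform $\alpha$-cover of log-cardinality $O_\beta(\alpha^{-1/\beta})$ for $0<\alpha\le1$ \citep{kt}. Let $\Pi$ consist of the greedy rules for all pairs from the two covers. One pair approximates $\mu$ uniformly within $\alpha+1/T$, so its rule loses at most $2\alpha+2/T$ on any menu. By \eqref{eq:exp4},
\[
 \E R_T=O_\beta\Bigl(\alpha T+\sqrt{KT(\alpha^{-1/\beta}+D\log T)}\Bigr).
\]
Take $\alpha=(K/T)^{\beta/(2\beta+1)}$. \done

\section{Lower-Bound Proofs}\label{app:lower}

\subsection{Separated Arms and Bump Links}

Let $0<h\le1/64$ and $m=d-1$. Call a pair of finite nonempty sets $\mathcal A\subset\B^m$ and $\mathcal B\subset[-1,1]$ \emph{$h$-separated} if the numbers
\[
 \norm{a-a'}^2+b\qquad(a,a'\in\mathcal A,\ b\in\mathcal B)
\]
have two properties: any two are equal or differ by at least $64h$, and such a number lies in $\mathcal B$ only when $a=a'$. Define arms and parameters in $\B^d$ by
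\[
 x_{a,b}=\tfrac18\bigl(-2a,\ \norm a^2+b\bigr),\qquad\theta_a=\tfrac12(a,1).
\]
Then $\norm{x_{a,b}}\le1/2$ and
\[
 \inner{x_{a,b}}{\theta_{a'}}=\tfrac1{16}\bigl(\norm{a-a'}^2+b-\norm{a'}^2\bigr)\in[-\tfrac14,\tfrac14].
\]
Under $\theta_{a'}$, distinct index values of these arms are at least $4h$ apart, and each arm $x_{a',b}$ shares its index with no other arm.

\begin{lemma}[Number-field arms, after \citealp{pohoata}]\label{lem:field}
For arbitrarily large integers $k$, there is $c=c(d,k)>0$ such that every $h\in(0,c]$ admits an $h$-separated pair with $|\mathcal A|\ge ch^{-m/2}$ and $|\mathcal B|\ge ch^{-1+1/k}$.
\end{lemma}

\noindent\textbf{Proof.} Fix a totally real field of degree $k\ge2$ inside $\R$, such as $\mathbb Q(\cos(2\pi/P))$ for a prime $P=2k+1$. Let $\mathcal O(L)$ be the set of its algebraic integers whose conjugates all have absolute value at most $L$. Let $\mathcal O_0(L)$ be the subset of trace zero. Under the Minkowski embedding, the integers form a lattice of rank $k$, and those of trace zero form a lattice of rank $k-1$. Hence $|\mathcal O(L)|\gtrsim L^k$ and $|\mathcal O_0(L)|\gtrsim L^{k-1}$ for $L\ge1$. A nonzero element of $\mathcal O(L)$ has absolute value at least $L^{1-k}$, because the product of its conjugates is a nonzero integer.

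Define $L$ by $(8dL^2)^{-k}=64h$, so that $L\ge1$ for small $h$. Put
\[
 \mathcal A=\frac{\mathcal O(L)^m}{L\sqrt d},\qquad\mathcal B=\frac{\mathcal O_0(L^2)}{dL^2}.
\]
These sets have the stated sizes. Each number $dL^2(\norm{a-a'}^2+b)$ lies in $\mathcal O(4dL^2)$, so two distinct ones differ by at least $(8dL^2)^{1-k}$. This gives the first property. A nonzero square in a totally real field has positive trace. The same number therefore has positive trace when $a\ne a'$, which gives the second property. \done

\head{Links.} Fix a smooth $\chi:\R\to[0,1]$ that is supported in $(-2,2)$ and equals one on $[-1,1]$. A \emph{profile} is one of the functions $\chi(y)$, $-\chi(y)$, and $y\chi(y)$. There is $c_\beta\in(0,1]$ with the following property. If $h\le1$, $0<\epsilon\le c_\beta h^\beta$, the centers $u_j$ are $4h$-separated, and the $\phi_j$ are profiles, then
\begin{equation}
 f(u)=\epsilon\sum_j\phi_j\bigl((u-u_j)/h\bigr)
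 \label{eq:bumps}
\end{equation}
satisfies Assumption~\ref{ass:link}. Indeed, the supports are disjoint, so $|f^{(i)}|=O_\beta(\epsilon h^{-i})$ for $i\le\ell+1$. The H\"older condition follows from the bound for $i=\ell+1$ at distances below $h$, and from the bound for $i=\ell$ at larger distances.

\subsection{A Fixed Menu}

We recall the standard bound for a hidden arm \citep{auer}. Suppose that one of $n\ge2$ arms, chosen uniformly, has mean $\epsilon$, that the others have mean zero, and that the noise is standard Gaussian. Then
\begin{equation}
 T\le\frac n{4\epsilon^2}\quad\Longrightarrow\quad\E R_T\ge\frac{\epsilon T}4 .
 \label{eq:needle}
\end{equation}
To verify this, let $N_i$ be the number of plays of arm $i$, let $\E_i$ refer to the instance in which arm $i$ is good, and let $\E_0$ refer to zero means. Pinsker's inequality gives $\E_iN_i\le\E_0N_i+\frac12\epsilon T\sqrt{\E_0N_i}$. The average over $i$ is at most $T/n+\frac12\epsilon T\sqrt{T/n}\le3T/4$.

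Given an $h$-separated pair, offer all the arms $x_{a,b}$ in every round. The parameter $\theta_a$, with one bump centered at $\inner{x_{a,b}}{\theta_a}$, rewards $x_{a,b}$ alone. Thus \eqref{eq:needle} applies with $n=|\mathcal A||\mathcal B|$ and $\epsilon=c_\beta h^\beta$.

\subsection{Adaptive Menus That Conceal the Direction}

\begin{lemma}[Concealed direction]\label{lem:mimic}
Let $(\mathcal A,\mathcal B)$ be $h$-separated, and put $\epsilon=c_\beta h^\beta$ and $n=\min\{K-1,|\mathcal A|\}$. If $T\le n|\mathcal B|/(512\epsilon^2)$, then $\mathfrak R_T(\B^d,K)\ge3\epsilon T/32$.
\end{lemma}

\noindent\textbf{Proof.} \emph{Prior.} Shrink $\mathcal A$ to $n$ elements. Draw $a_*$ uniformly from $\mathcal A$, and draw independent fair signs $\omega_b$ for $b\in\mathcal B$. Take $\theta_*=\theta_{a_*}$. Use the link \eqref{eq:bumps} whose centers are the distinct values of $\inner{x_{a,b}}{\theta_*}$. Give the center of $x_{a_*,b}$ the profile $\omega_b\chi(y)$, and give all other centers the profile $y\chi(y)$. For $|v|\le\epsilon$, the arm
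\[
 x_{a,b}(v)=x_{a,b}+\frac{2hv}\epsilon\,e_d\in\B^d
\]
has mean $\epsilon\omega_b$ if $a=a_*$, and mean $v$ otherwise. The last coordinate vector $e_d$ has index $1/2$ and mean zero. Rewards take values in $\{-1,1\}$, so their variance is at most one.

\emph{Adversary.} The adversary orders $\mathcal B$ and maintains numbers $v_{a,b}$, initially zero. A pair $(a,b)$ is \emph{retired} once $|v_{a,b}|>\epsilon/8$. Each menu contains $e_d$. For every $a$ that has an unretired pair, it also contains $x_{a,b}(v_{a,b})$ for the first such $b$. If this arm is played and returns $y$, the adversary replaces $v=v_{a,b}$ by
\begin{equation}
 v'=\frac{v+y\epsilon^2}{1+yv}=v+\frac{y(\epsilon^2-v^2)}{1+yv}.
 \label{eq:bayes}
\end{equation}
The menus have at most $K$ elements and depend only on the observed history.

\emph{Posterior.} We claim that, given the history, $a_*$ is uniform, and that given also $a_*=a$, the signs are independent with $\epsilon\,\E\omega_b=v_{a,b}$. This holds initially. Suppose that it holds when $x_{a,b}(v)$ is played. The reward then equals $y$ with probability $(1+yv)/2$ under every value of $a_*$, so $a_*$ remains uniform. If $a_*\ne a$, the reward is independent of the signs. If $a_*=a$, it depends only on $\omega_b$, and Bayes' rule gives \eqref{eq:bayes}. Playing $e_d$ changes nothing. The claim follows by induction.

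\emph{Regret.} The increment in \eqref{eq:bayes} has conditional mean zero and absolute value at most $2\epsilon^2$. Hence $\E\sum_{a,b}v_{a,b}^2\le4\epsilon^4T$ at all times. The expected number of retired pairs is therefore at most $256\epsilon^2T\le n|\mathcal B|/2$. Since $a_*$ is uniform given the history, in each round it has an unretired pair with probability at least $1/2$. In that case, its offered arm has mean $\epsilon$ with conditional probability at least $7/16$. The best mean in a menu is never negative, so its expectation is at least $7\epsilon/32$. Every offered arm has posterior mean at most $\epsilon/8$. The Bayes regret is thus at least $3\epsilon/32$ in each round. \done

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $h_*=\min\{(K/T)^{1/(2\beta+1)},\,T^{-1/(\kappa+2\beta)}\}$. Then $1/T\le h_*\le1$, and
\[
 \mathcal R(T,K)=Th_*^\beta,\qquad T\le\min\{K,h_*^{-m/2}\}\,h_*^{-1-2\beta}.
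\]
Choose $k\ge\max(2,1/\gamma)$ as in Lemma~\ref{lem:field}. Apply that lemma with $h=c'h_*^{1+1/(\beta k)}$, where $c'$ is small in terms of $d,\beta,k$, and put $\epsilon=c_\beta h^\beta$. Since $(1+\frac1{\beta k})(1+2\beta-\frac1k)\ge1+2\beta$, we have
\[
 \frac{\min\{K-1,|\mathcal A|\}\,|\mathcal B|}{\epsilon^2}\gtrsim\min\{K,h_*^{-m/2}\}\,h^{-1-2\beta+1/k}\ge(c')^{-2\beta}\,T,
\]
with an implied constant independent of $c'$. For small $c'$, Lemma~\ref{lem:mimic} applies and gives regret at least
\[
 \tfrac3{32}\,\epsilon T=\tfrac3{32}c_\beta(c')^\beta\,Th_*^{\beta+1/k}\ge c\,T^{-\gamma}\mathcal R(T,K).
\]
When $K=\infty$, a small $c'$ also ensures $|\mathcal A||\mathcal B|\ge2$ and the hypothesis of \eqref{eq:needle}. This gives the same bound for a fixed menu with Gaussian noise. \done

\subsection{Proof of Theorem~\ref{thm:lowrank}}

The upper bound is Proposition~\ref{prop:exp}. For the lower bounds, suppose without loss of generality that $d_1\ge d_2$. Arrays whose $k$th transformed slice is supported on its first $r_k$ columns form a subspace of dimension $D$, and its unit ball lies in $\mathcal C_{\rm LR}$. It therefore suffices to work in $\B^D$. The assertion for $K=\infty$ follows from Theorem~\ref{thm:lower}. For finite $K$, let $m=\lceil\log_2K\rceil\le D-1$. Constants below depend only on $\beta$.

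\head{The link term.} Let $h=c\,m^{-1}(K/T)^{1/(2\beta+1)}$ with $c$ small. In dimension $m+1\le D$, take
\[
 \mathcal A=8\sqrt h\,\{0,1\}^m\subset\B^m,\qquad\mathcal B=64(m+1)h\,\Z\cap[-1,1].
\]
This pair is $h$-separated, because $\norm{a-a'}^2/(64h)\in\{1,\dots,m\}$ for $a\ne a'$. We have $|\mathcal A|\ge K$ and $|\mathcal B|\ge1/(64(m+1)h)$. For small $c$, Lemma~\ref{lem:mimic} applies and gives regret at least a constant times
\[
 m^{-\beta}K^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}.
\]

\head{The dimension term.} Let $n=\lfloor D/m\rfloor$, and choose $K$ distinct vectors $v_1,\dots,v_K$ in $\{\pm1/\sqrt m\}^m$. Draw $i_1,\dots,i_n$ independently and uniformly from $[K]$, and put $\theta_*=(v_{i_1},\dots,v_{i_n})/\sqrt n$, padded with zeros. For each $j\in[n]$, offer the $K$ vectors, placed in coordinate block $j$, during $\lfloor T/n\rfloor$ consecutive rounds. Offer a single arm in any remaining rounds.

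In phase $j$, arm $i_j$ has index $1/\sqrt n$. All other indices are smaller by at least $2h$, where $h=1/(m\sqrt n)$. Use a single bump \eqref{eq:bumps} with profile $\chi$, center $1/\sqrt n$, and height $\epsilon=\frac12c_\beta\sqrt{Kn/T}$. This link is valid because $T\ge KD^{2\beta+1}\ge Kn(m^2n)^\beta$. The phases are independent hidden-arm problems, and each satisfies the hypothesis of \eqref{eq:needle}. The total regret is therefore at least $\epsilon T/8\gtrsim\sqrt{KDT/m}$.

Since $m=O(\log T)$, the larger of the two lower bounds proves the theorem. \done

\end{document}
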